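# The Cross Validated Quantile Path Can Be Exponentially Long When Every Straight-Line Path Is Short

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosset (2009) computes the cross validated solution of kernel quantile regression at all quantiles by tracking knots. He estimates that this takes $O(n^2)$ knot events, because a single regularization path typically has $O(n)$ knots. We show that short paths do not lower the worst-case order of the problem. For the linear kernel without intercept and every fixed dimension $p\ge3$, we construct $n$ training observations and one validation observation with two properties. The solution has fewer than $64n$ knots along every straight line in the (quantile, regularization) plane, and the cross validated solution has $\Omega(n^p)$ jumps. This is optimal up to a factor $O(\log^*n)$. With growing dimension the number of jumps is $\Omega(3^{n/3})$, and under the same bound on knots it is coNP-hard to decide whether the cross validated solution changes at all. The lower bound on jumps extends to models with an intercept, for quantiles in $[0.1,0.9]$. With an intercept and a compact range of regularization parameters, it also extends to wide Gaussian kernels.

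## 1. Introduction

Suppose we have a *training sample* $\{\mathbf x_i,y_i\}_{i=1}^n$, with $\mathbf x_i\in\mathbb R^p$ and $y_i\in\mathbb R$, and want to estimate all conditional quantiles of the response. Kernel quantile regression (KQR) with the linear kernel fits

$$\hat\beta(\tau,\lambda)=\arg\min_\beta\ \sum_{i=1}^nL_\tau(y_i-\beta^T\mathbf x_i)+\frac\lambda2\|\beta\|_2^2,\qquad L_\tau(\rho)=\tau\rho+(-\rho)_+ ,\tag{1}$$

for $(\tau,\lambda)$ in the strip $\Omega=(0,1)\times(0,\infty)$. Given a *validation sample* $\{\tilde{\mathbf x}_i,\tilde y_i\}_{i=1}^N$, a *cross validated path* is any function $\beta^*(\tau)=\hat\beta(\tau,\lambda^*(\tau))$ that solves the bi-level problems

$$\lambda^*(\tau)\in\arg\min_{0<\lambda\le\infty}\ \sum_{i=1}^NL_\tau\big(\tilde y_i-\hat\beta(\tau,\lambda)^T\tilde{\mathbf x}_i\big),\tag{2}$$

where $\hat\beta(\tau,\infty)=0$.

The solution of (1) can be followed in $\lambda$ (Li et al., 2007), in $\tau$ (Takeuchi et al., 2009), or along any straight line (Rosset, 2009, Lemma 1). Rosset (2009) solves the entire family (2) by tracking the *knots* of the $\lambda$-path as $\tau$ varies. His Section 4.1 gives a heuristic estimate of the cost. Paths are observed to have $O(n)$ knots, and each knot travels along something like a path. This suggests $O(n^2)$ knot events, $O(nN)$ validation events, and a nearly linear number of changes of the optimal candidate.

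The premise of this estimate is known to fail in the worst case for closely related problems. Single paths can be exponentially long for the support vector machine (Gärtner et al., 2012) and the Lasso (Mairal and Yu, 2012). Long paths also underlie the recent proofs that bi-level linear programming with one upper-level variable (Sugishita and Carvalho, 2025) and validation tuning of the Lasso (Sharma, 2026) are NP-hard. These examples do not address the situation for which bi-level path following was designed, where individual paths are cheap and the question is the cost of the whole family.

Our goal is to settle that question. We grant the premise in a strong form.

**Short path property.** *The solution of (1) has fewer than $64n$ knots along every straight line in $\Omega$.*

We show that for fixed $p\ge3$ this property is compatible with a solution surface of $\Theta(n^p)$ cells, the largest order possible for any sample. It is also compatible with $\Omega(n^p)$ jumps of every cross validated path, already for $N=1$. The output itself is then long, so no change to the algorithm can help. One could still hope for an algorithm that is fast whenever the output is short. When $p$ and $N$ are part of the input, we rule this out unless P = NP.

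The closest earlier results that we know come from other areas. Chazelle et al. (1989) show that a convex subdivision of the plane can have vastly more cells than any line meets. Their subdivisions are not generated by a small optimization problem. Allman et al. (2022) construct two-parameter minimum cut problems with exponentially many optimal cuts, where nestedness makes the paths in *monotone* directions short. We control all directions, obtain the exact exponent in each fixed dimension, and transfer the bound to the bi-level optimum.

Three of our ingredients are borrowed in spirit. Iterated zigzags are a standard source of many linear pieces (Montúfar et al., 2014). Convexity is preserved as in input convex networks (Amos et al., 2017). Layers on geometrically separated scales appear in Rörig et al. (2009) and in Sugishita and Carvalho (2025).

Section 2 constructs the training samples. Section 3 bounds the length of the cross validated path from below and above, and Section 4 proves hardness. Section 5 treats the intercept and the Gaussian kernel.

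## 2. Solution Surfaces with Short Paths

Let $\mathcal L$, $\mathcal E$ and $\mathcal R$ be the sets of training observations with negative, zero and positive residual. The set $\mathcal E$ is the *elbow*. The solution of (1) is unique, and is characterized by the Karush-Kuhn-Tucker (KKT) conditions

$$\lambda\beta=\sum_i(\tau-a_i)\mathbf x_i,\qquad 0\le a_i\le1,\qquad a_i=1\text{ on }\mathcal L,\qquad a_i=0\text{ on }\mathcal R.\tag{3}$$

A *cell* is the set of $(\tau,\lambda)$ that share a partition $(\mathcal L,\mathcal E,\mathcal R)$. A *knot* of a line is a point where the partition changes along it.

For a fixed partition, conditions (3) and the signs of the residuals are linear constraints on $(\tau,\lambda,\lambda\beta,a)$. Hence every cell is convex and polygonal, and by uniqueness $\lambda\hat\beta$ is affine on it. In particular, a line that meets $k$ cells has fewer than $k$ knots.

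We first design a recursion with many pieces and few crossings by lines, and then make (1) evaluate it.

### 2.1 A Convex Recursion

Fix integers $p\ge3$ and $m\ge2$, and let $M=16m^2$. Define

$$q(A)=A+2\sum_{i=1}^{m-1}(A-i)_+,\qquad s(A)=A-\tfrac12+2\sum_{i=1}^{m-1}(-1)^i(A-i)_+ .$$

The function $q$ interpolates $A^2$ at $0,\dots,m$. The function $s$ is a zigzag. It equals $(-1)^{i-1}(A-i+\frac12)$ on $[i-1,i]$ for $1\le i\le m$, and $|s|>\frac12$ outside $[0,m]$. Both $q$ and $q+s$ are convex, with slopes at least 1 and 2 respectively.

For $(t,r)\in\mathbb R^2$ define $A_j(t,r)$ and $B_j(t,r)$ by

$$\begin{aligned}A_1&=r,& A_{j+1}&=M\big(B_j+q(A_j)+s(A_j)\big),\\ B_1&=4m^2(t-\tfrac12),& B_{j+1}&=M\big(B_j+q(A_j)\big).\end{aligned}\tag{4}$$

Each coordinate is convex, while their difference $Ms(A_j)$ oscillates. Note that the recursion maps each of the sets $\{A>m,\ B\ge0\}$ and $\{A<0,\ B\le0\}$ into itself.

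**Lemma 1** *Let $Q=[0,m]\times[-2m^2,2m^2]$.*

*(a) Let $2\le k\le p$, $P\in Q$ and $i_1,\dots,i_{k-1}\in\{1,\dots,m\}$. There is a point $(t,r)$ with $0.2<t<0.6$ at which $(A_k,B_k)=P$ and $|A_j-i_j+\frac12|\le\frac3{16}$ for all $j<k$. Near this point, $(t,r)\mapsto(A_k,B_k)$ is affine and invertible.*

*(b) If $r<r'$, then $A_{j+1}(t,r')-A_{j+1}(t,r)\ge2M\big(A_j(t,r')-A_j(t,r)\big)>0$.*

*(c) At any $(t,r)$, at most two indices $j$ have both $A_j\in[0,m]$ and $\operatorname{dist}(A_j,\mathbb Z)\le\frac14$.*

**Proof** (a) A preimage $(A,B)$ of $(A',B')\in Q$ must satisfy
$$s(A)=(A'-B')/M,\qquad B=B'/M-q(A).$$
Since $|A'-B'|/M\le\frac3{16}$, there is a solution $A$ within $\frac3{16}$ of $i-\frac12$ for each $i\in\{1,\dots,m\}$. It has $-m^2-\frac18\le B\le\frac18$, so $(A,B)\in Q$. The Jacobian determinant there is $\pm M^2$. We repeat this step $k-1$ times. The bound on $B_1$ gives the bound on $t$.

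(b) By induction, $A_j$ is increasing and $B_j$ is nondecreasing in $r$. The inequality follows because $q+s$ has slope at least 2.

(c) Let $j$ be the first such index, so that $|s(A_j)|\ge\frac14$. Let $k$ be the first later index with $A_k\in[0,m]$, if there is one. Then $|A_k-B_k|=M|s(A_{k-1})|\ge4m^2$, so $|B_k|\ge3m^2$. Since $0\le q(A_k)\le m^2$ and $|s(A_k)|\le\frac12$, the next pair lies in one of the two invariant sets. No later $A_l$ is in $[0,m]$. ■

We now attach the recursion to the parameters. Fix a *shift* $\delta$ with $|\delta|\le1/(4m)$. Let $\Lambda=5m+2$ and $\chi(\lambda)=\min\{1,(\lambda/m-1)_+\}$. To $(\tau,\lambda)\in\Omega$ we associate

$$t=\tau+\delta\chi(\lambda),\qquad r=\operatorname{dist}\big(\min\{\lambda,\Lambda\},[m,2m]\big),\tag{5}$$

and the *signals* $S_1=\lambda$ and $S_j=A_j(t,r)$ for $2\le j\le p$. A $\lambda$-path thus sweeps $0<r<m$ twice: for $\lambda<m$ with $t=\tau$, and for $\lambda>2m$ with $t=\tau+\delta$. The two sweeps will compete in Section 3.

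Each signal has a *layer* of *nodes* $b_{j0}<\dots<b_{jm_j}$:

- Layer 1 has nodes $0,1,\dots,m,\ \ 2m,2m+1,\dots,3m-1,\ \ \Lambda-1,\Lambda$. Thus $m_1=2m+2$.
- Layer $j\ge2$ has nodes $-R_j,1,\dots,m-1,R_j$, with $R_j$ chosen below. Thus $m_j=m$.

*Step* $i$ of layer $j$ is the interval $[b_{j,i-1},b_{ji}]$, of length $\Delta_{ji}\ge1$. Unrolling (4) gives, for $j\ge2$ and $\lambda\le\Lambda$,

$$S_j=\kappa_j\tau+\sum_{k<j}\psi_{jk}(S_k),\qquad\kappa_j=4m^2M^{j-1}.\tag{6}$$

Here $\psi_{jk}=M^{j-k}q+1_{\{k=j-1\}}Ms$ for $k\ge2$. The function $\psi_{j1}(\lambda)$ is the same expression evaluated at $r$, plus $\kappa_j(\delta\chi(\lambda)-\frac12)$.

Every $\psi_{jk}$ is continuous, and affine on each step of layer $k$. Let $D^j_{ki}$ be its increment over step $i$. Successively for $j=2,\dots,p$, set

$$R_j=m+1+\kappa_j+\sum_{k<j}\Big(|\psi_{jk}(b_{k0})|+\sum_i|D^j_{ki}|\Big).\tag{7}$$

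Then $|S_j|\le R_j-1$ throughout $\Omega$ for $j\ge2$.

**Lemma 2** *For $j\ge2$ we have $S_j>m$ whenever $\lambda\ge5m$, and the sets $\{S_j<b\}$ and $\{S_j\le b\}$ are convex for all $b\le m$. At any point of $\Omega$, at most two of the $p$ signals are within $\frac14$ of a node of their layer.*

**Proof** If $\lambda\ge5m$, then $r\ge3m$ and $B_1\ge-2m^2-m$. Both $q(r)$ and $q(r)+s(r)$ are then at least $5m^2-4m-\frac12$. So $A_2,B_2\ge M$, and invariance gives the first claim.

For $\lambda\le\Lambda$, each of $A_2/M$ and $B_2/M$ is a linear function of $\tau$ plus a function of $\lambda$. The latter is convex with slopes at most $-1$ on $(0,m]$, has slope $4m\delta\in[-1,1]$ on $[m,2m]$, and is convex with slopes at least 1 on $[2m,\Lambda]$. Hence $A_2$ and $B_2$ are convex in $(\tau,\lambda)$ for $\lambda\le\Lambda$. So are all later $A_j$ and $B_j$, because $q$ and $q+s$ are convex and increasing. The sets in the second claim lie in $\{\lambda<5m\}$, so they are convex.

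The last claim follows from Lemma 1(c) when $\lambda<5m$, and from the first claim otherwise. ■

### 2.2 The Training Sample

We use one observation per step and only one covariate per layer. Roughly, an observation is on the elbow while the signal is in its step, and the coefficient of the layer then displays a prescribed *label*.

**Lemma 3** *Let $0<\xi\le\frac14$, and give each layer integer labels $\gamma_{j1}<\dots<\gamma_{jm_j}=0$. There is a sample in $\mathbb R^p$ of size $n=(p+1)m+4$, consisting of an observation $(j,i)$ for each step and two extra observations, and there are affine coordinates $g=(g_1,\dots,g_p)$ for $\beta$, such that every solution $(\beta,a)$ of (3) satisfies the following.*

*(a) $\|\beta\|_\infty\le2$. One extra observation is always in $\mathcal L$, and the other is always in $\mathcal R$.*

*(b) If step $i$ of layer $j$ is $[b,b']$, then*
$$\begin{aligned}S_j\le b-\xi&\ \Rightarrow\ (j,i)\in\mathcal R,& S_j\ge b+\xi&\ \Rightarrow\ a_{ji}>0,\\ S_j\le b'-\xi&\ \Rightarrow\ a_{ji}<1,& S_j\ge b'+\xi&\ \Rightarrow\ (j,i)\in\mathcal L.\end{aligned}$$

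*(c) Let $\lambda\le\Lambda$, and let $i^-$ and $i^+$ be the first and last steps of layer $j$ that meet $(S_j-\xi,S_j+\xi)$. Then $\gamma_{ji^-}-\xi\le g_j\le\gamma_{ji^+}+\xi$.*

*(d) If $\lambda\ge5m$, then $g_2=\dots=g_p=0$. Moreover $g_1=0$ at $\lambda=\Lambda$, and $g_1>0$ for $\Lambda<\lambda\le\infty$.*

*For rational $\delta$ and $\xi$, the sample and the coordinates are computable in time polynomial in $p$, $m$ and the bit lengths of $\delta$, $\xi$ and the labels.*

**Proof** Let $G=\max|\gamma_{ji}|$, and let the integer $\ell\ge1$ bound the absolute slopes of all $\psi_{jk}$. Set
$$\varepsilon=\frac{\xi}{2Gp\ell},\qquad\eta=\frac{\xi}{2G\Lambda(1+\ell)^p},\qquad\kappa_1=0 .$$
With $\mathbf e_j$ the unit vectors and $\beta^\circ=-\varepsilon\mathbf e_1$, define $g$ by $\beta=\beta^\circ+\eta\sum_j\varepsilon^jg_j\mathbf e_j$. Observation $(k,i)$ is

$$\mathbf x_{ki}=\varepsilon^k\Delta_{ki}\mathbf e_k-\sum_{j>k}\varepsilon^jD^j_{ki}\mathbf e_j,\qquad y_{ki}=\mathbf x_{ki}^T\beta^\circ+\eta\varepsilon^{2k}\Delta_{ki}\gamma_{ki}.$$

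The extra observations have covariates
$$\mathbf x_-=\sum_j\varepsilon^j\Big(b_{j0}-\sum_{k<j}\psi_{jk}(b_{k0})\Big)\mathbf e_j,\qquad\mathbf x_+=\sum_j\varepsilon^j\kappa_j\mathbf e_j-\mathbf x_--\sum_{k,i}\mathbf x_{ki},$$
and responses $y_\pm=\pm(1+2\|\mathbf x_\pm\|_1)$.

For the moment, replace the losses of the extra observations by the linear pieces that correspond to $a_-=1$ and $a_+=0$. The modified problem is still strongly convex. Take its solution and any multipliers. The residual of $(k,i)$ is $\eta\varepsilon^{2k}\Delta_{ki}(h_{ki}-g_k)$, where
$$h_{ki}=\gamma_{ki}+\sum_{j>k}\varepsilon^{2(j-k)}\frac{D^j_{ki}}{\Delta_{ki}}\,g_j .$$
Thus $a_{ki}=1$ if $g_k>h_{ki}$, and $a_{ki}=0$ if $g_k<h_{ki}$. Put $T_j=b_{j0}+\sum_ia_{ji}\Delta_{ji}$. Dividing coordinate $j$ of the equation in (3) by $\varepsilon^j$ gives

$$\begin{aligned}T_1+\lambda\eta g_1&=\lambda,\\ T_j+\lambda\eta g_j&=\kappa_j\tau+\sum_{k<j}\Big(\psi_{jk}(b_{k0})+\sum_ia_{ki}D^j_{ki}\Big),\qquad j\ge2.\end{aligned}\tag{8}$$

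*Bounds on $g$.* Let $\bar g=\max_{j\ge2}|g_j|$ and $\mu=\xi\bar g/(2G)$, so that $|h_{ki}-\gamma_{ki}|\le\mu$. For $j\ge2$, the right side of (8) lies in $(-R_j,R_j)$ by (7). If $g_j>\mu$, then all $a_{ji}=1$ and the left side exceeds $R_j$. If $g_j<\gamma_{j1}-\mu$, then all $a_{ji}=0$ and the left side is below $-R_j$. Both cases are impossible.

It follows that $\bar g\le G+\mu$. Hence $\bar g\le2G$, $\mu\le\xi$, and for $j\ge2$,

$$\gamma_{j1}-\xi\le g_j\le\xi.\tag{9}$$

For $j=1$, the same argument gives the lower bound in (9) for all $\lambda$, and the upper bound for $\lambda\le\Lambda$. We always have $\eta g_1\le1$, since $T_1\ge0$. Therefore $\|\beta\|_\infty\le2$.

The extra observations now have nonzero residuals of the assumed signs. So the modified problem has the same solution and multipliers as (1), which proves (a).

*Evaluation of the recursion.* The thresholds $h_{ki}$ increase strictly with $i$, because $\mu\le\frac14$. So the multipliers of a layer consist of ones, then at most one fractional value, then zeros. Since $\psi_{jk}$ is affine on each step, the bracket in (8) equals $\psi_{jk}(T_k)$. For $\lambda\le\Lambda$, comparison with (6) gives
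$$|T_j-S_j|\le2G\Lambda\eta+\ell\sum_{k<j}|T_k-S_k| .$$
By induction, $|T_j-S_j|\le2G\Lambda\eta(1+\ell)^{j-1}<\xi$.

If $S_j\ge b+\xi$, then $T_j>b$, so $a_{ji}>0$. If $S_j\ge b'+\xi$, then $a_{j,i+1}>0$, so $g_j\ge h_{j,i+1}>h_{ji}$ and $(j,i)\in\mathcal L$. The other two implications are symmetric. This proves (b) for $\lambda\le\Lambda$.

For (c), if $i^->1$ then (b) gives $a_{ji^-}>0$, so $g_j\ge h_{ji^-}\ge\gamma_{ji^-}-\xi$. If $i^-=1$ we use (9). The upper bound is symmetric.

*Large $\lambda$.* For $5m\le\lambda\le\Lambda$ and $j\ge2$, Lemma 2 and (b) give $0<a_{jm}<1$. Hence $g_j=h_{jm}$. As $\gamma_{jm}=0$, descending induction on $j$ gives $g_j=0$.

For $\lambda\ge\Lambda$, all KKT conditions hold with $\eta g_1=1-\Lambda/\lambda$ and $T_1=\Lambda$, and with $g_j=0$ and $T_j=S_j$ for $j\ge2$. The vector $g$ is unique, and (8) then determines each $T_j$ in turn. This gives (d) and the remaining cases of (b).

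Finally, $\log R_j$ and $\log\ell$ can be taken to be $O(p\log m)$, so all the numbers above have polynomial bit length. ■

We can now state the main result of this section.

**Theorem 4** *Every sample of Lemma 3 has at least $m^p$ two-dimensional cells, and every straight line meets at most $64n$ cells. In particular, the sample has the short path property.*

**Proof** There are $n-p$ nodes other than the $\pm R_j$, which the signals never approach. For each such node $b$, of layer $j$, the sets $\{S_j\le b-\xi\}$ and $\{S_j<b+\xi\}$ are convex. This is clear for $j=1$, and is Lemma 2 otherwise. These sets divide a line into at most $4(n-p)+1\le4n$ intervals, on each of which membership in all of them is constant.

Fix one interval. By Lemma 3(b), an observation stays in one of $\mathcal L,\mathcal E,\mathcal R$ unless its signal is at distance less than $\xi$ from an endpoint of its step. In that case it is confined to two of the three sets. By Lemma 2, this exception concerns at most two nodes, and so at most four observations. The interval therefore meets at most 16 cells.

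For the lower bound, choose $i_1,\dots,i_p\in\{1,\dots,m\}$. Apply Lemma 1(a) with $k=p$ and $P=(i_p-\frac12,0)$. At $(\tau,\lambda)=(t,m-r)$, every signal is at distance at least $\frac5{16}>\xi$ from its nodes. In a neighborhood of this point the elbow consists exactly of $(1,m+1-i_1),(2,i_2),\dots,(p,i_p)$. These $m^p$ sets are distinct. ■

## 3. The Length of the Bi-level Path

Theorem 4 applies to any method that maps the whole solution surface, as Rosset's algorithm does. It leaves open whether the cross validated path can avoid most of the surface. We now show that a single validation observation can force as many jumps, up to a constant factor, as the $m^p$ cells we have exhibited.

The idea is to make the best validation loss within one sweep approximate a staircase function of $t$ with order $m^p$ stairs. The second sweep sees the same staircase shifted by $\delta$, and pays a small surcharge. It wins briefly whenever it is the first to descend a stair.

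**Theorem 5** *For all $p\ge3$ and $m\ge3$ there are $n=(p+1)m+4$ training observations in $\mathbb R^p$ with the short path property, and one validation observation, such that every cross validated path has at least*
$$m^{p-2}(m-1)(m-2)\ \ge\ \tfrac29m^p$$
*discontinuities in $(0.2,0.6)$. At each of these, $\lambda^*$ switches between values below $m$ and values above $2m$.*

**Proof** *Locating the stairs.* Choose
$$i_1,\dots,i_{p-2}\in\{1,\dots,m\},\qquad c\in\{1,\dots,m-1\},\qquad d\in\{1,\dots,m-2\}.$$
Apply Lemma 1(a) with $k=p-1$ and $P=(c,\ d/M-q(c)-s(c))\in Q$. We obtain a point $(t_0,r_0)$ at which $A_{p-1}=c$ and $A_p=d$. Call it a *corner*.

Different choices give different corners, so there are $J=m^{p-2}(m-1)(m-2)$ of them. Their values $t_0$ are also distinct. Otherwise, by Lemma 1(b), two corners would differ by at least 1 in $A_{p-1}$, and so by at least $2M$ in $A_p$.

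For $t$ near $t_0$, define $r(t)$ by $A_{p-1}(t,r(t))=c$, and put $H(t)=A_p(t,r(t))$. By the local invertibility in Lemma 1(a), $r(t)$ is affine and $B_{p-1}(t,r(t))$ is affine and nonconstant. So $H$ is affine and nonconstant, with $H(t_0)=d$.

Choose $0<|\delta|\le1/(4m)$ so small that the intervals $I=[t_0-2|\delta|,t_0+2|\delta|]$ are disjoint and lie in $(0.2,0.6)$, and that on each of them the description above holds with
$$|H(t)-d|<\tfrac14,\qquad\tfrac14<r(t)<m-\tfrac14 .$$
The corners and the functions $H$ do not depend on $\delta$. We can therefore choose the sign of $\delta$ so that $H(t_0+\delta)<d$ for at least $J/2$ corners. We will find two discontinuities for each of these. The tolerance $\xi\le\frac18$ is chosen after $\delta$, and is as small as the estimates below require.

*The validation loss.* Let $Z=4m$ and use the labels
$$\gamma_{1i}=i-2m-2,\qquad\gamma_{p-1,i}=Zm(i-m),\qquad\gamma_{pi}=Zi-2Zm^2\ \ (i<m),\qquad\gamma_{pm}=0 .$$
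In any other layer use $\gamma_{ji}=i-m$. Put
$$U=g_p-g_{p-1},\qquad V=U+g_1 .$$
Choose $\tilde{\mathbf x}$ so that $\beta^T\tilde{\mathbf x}+V$ does not depend on $\beta$, and let $\tilde y=1+2\|\tilde{\mathbf x}\|_1$. The validation residual is always positive. So the validation loss is $\tau(V+\text{const})$, and Problem (2) minimizes $V$.

Fix one of the selected corners, and let $v=\gamma_{pd}-\gamma_{p-1,c+1}$. Then $v\le-Zm^2$. Consider $\lambda\le\Lambda$, and let $(t,r)$ be given by (5), with $t\in I$. Call $t$ *low* if $H(t)<d$ and $|t-t_0|\ge|\delta|/4$. Call it *high* if $H(t)>d$ and $|t-t_0|\ge|\delta|/4$. Lemma 3(c) yields three estimates.

C1. *If $A_{p-1}\notin(c-\xi,c+\frac12)$, then $U\ge v+3Z-2\xi$.*

If $A_{p-1}\le c-\xi$, then $U\ge\gamma_{p1}-\gamma_{p-1,c}-2\xi=v+Z(m+1-d)-2\xi$, and $d\le m-2$. If $A_{p-1}\ge c+\frac12$, then $A_p\ge H(t)+M>m$ by Lemma 1(b), so $U\ge-2\xi$.

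C2. *If $A_{p-1}\in(c-\xi,c+\frac12)$, then $r>\xi$ and $U\ge v-2\xi$. If in addition $t$ is high, then $U\ge v+Z-2\xi$.*

Here $g_{p-1}\le\gamma_{p-1,c+1}+\xi$. Lemma 1(b) gives $r>r(t)-\xi>\xi$. Since $A_p$ is increasing and Lipschitz in $r$, we have $A_p\ge H(t)-O(\xi)$. For small $\xi$ this is at least $d-1+\xi$, and for high $t$ it is at least $d+\xi$. So $g_p\ge\gamma_{pd}-\xi$ in general, and $g_p\ge\gamma_{pd}+Z-\xi$ for high $t$.

C3. *For each $t\in I$, some $r\in(\frac14,m-\frac18)$ gives $U\le v+Z+2\xi$. If $t$ is low, some such $r$ gives $U\le v+2\xi$.*

Increase $r$ from $r(t)$ until $A_p=d+\frac12$ in the first case, and until $A_p=(H(t)+d)/2$ in the second. By Lemma 1(b), both $r$ and $A_{p-1}$ grow by less than $1/(2M)$. Since $A_p$ is Lipschitz, both grow by at least a positive constant that does not depend on $t$ or $\xi$. For small $\xi$, then, $A_{p-1}$ lies in step $c+1$ and $A_p$ lies in step $d+1$ or $d$ respectively, each with margin $\xi$.

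*Comparing the sweeps.* Let $\tau$ lie between $t_0-2\delta$ and $t_0+\delta$, so that $t\in I$ for all $\lambda$. For $\lambda\le\Lambda$ we have $-2m-1-\xi\le g_1\le\xi$.

By C3, any optimizer has $V\le v+Z+3\xi<0$. Lemma 3(d) then gives $\lambda\le\Lambda$. Hence $U\le v+Z+2m+1+4\xi$, which excludes the case C1. By C2 we have $r>\xi$, so every optimizer is of one of two kinds:

$$\text{left: }\ \lambda<m-\xi,\quad g_1\le-m-2+\xi;\qquad\quad\text{right: }\ \lambda>2m+\xi,\quad g_1\ge-m-\xi.\tag{10}$$

Recall that $t=\tau$ on the left and $t=\tau+\delta$ on the right. For $\tau$ within $|\delta|/4$ of the values in the table, C1–C3 bound the smallest value of $V-v$ on each side.

| $\tau$ near | $(\tau,\tau+\delta)$ | left | right | optimal side |
|---|---|---|---|---|
| $t_0-\frac32\delta$ | (high, high) | $\le Z-m-2+3\xi$ | $\ge Z-m-3\xi$ | left |
| $t_0-\frac12\delta$ | (high, low) | $\ge Z-2m-1-3\xi$ | $\le3\xi$ | right |
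| $t_0+\frac12\delta$ | (low, low) | $\le-m-2+3\xi$ | $\ge-m-3\xi$ | left |

Every cross validated path therefore changes sides at two distinct points of $I$. By the gap in $g_1$ in (10), both are discontinuities of $\beta^*$. The total is at least $2\cdot J/2=J$. The short path property holds by Theorem 4. ■

The matching upper bound follows from Rosset's (2009, Section 3) reduction of (2) to a lower envelope problem, together with a count of faces.

**Proposition 6** *For fixed $p$, any sample has $O(n^p)$ cells, and some cross validated path has $O\big((n+N)^p\log^*(n+N)\big)$ discontinuities. For arbitrary $p$, both numbers are at most $2^{O(n+N)}$.*

**Proof** Distinct cells correspond to distinct faces of the arrangement of the hyperplanes $\beta^T\mathbf x_i=y_i$ in $\mathbb R^p$. There are $O(n^p)$ such faces.

Refine the cells by the signs of the validation residuals. The refined cells are convex, and their number $C$ is both $O((n+N)^p)$ and at most $3^{n+N}$. The closures of the two-dimensional ones tile the strip. By Euler's formula they have $O(C)$ sides in total.

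On a vertical segment within a tile, $\hat\beta$ and the validation loss are affine in $1/\lambda$. They are constant if the segment reaches $\lambda=0$, since $\|\hat\beta\|_2$ is bounded by the norm of any unpenalized solution. Hence (2) has an optimizer on a non-vertical side with $\lambda>0$, or at $\lambda=\infty$.

Along a side, the validation loss is a quadratic in $\tau$ divided by a linear function. After merging identical functions with overlapping domains, any two agree at no more than three points. The lower envelope of $k$ such continuous functions, each defined on an interval, is a Davenport-Schinzel sequence of order five and has $O(k\log^*k)$ pieces (Sharir and Agarwal, 1995). Following the envelope gives the required path. ■

**Corollary 7** *Fix $p\ge3$ and let $1\le N\le n$. In Problems (1) and (2), the worst-case number of cells is $\Theta(n^p)$. The worst-case number of unavoidable jumps of the cross validated path is $\Omega(n^p)$ and $O(n^p\log^*n)$. If $p$ is unrestricted, it is $\Omega(3^{n/3})$ and $2^{O(n)}$. All of these bounds hold whether or not the short path property is imposed.*

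**Proof** In Theorems 4 and 5, take $m=\lfloor(n-4)/(p+1)\rfloor$ for fixed $p$. For unrestricted $p$, take $m=3$ and $p=\lfloor(n-7)/3\rfloor$. Pad the training sample with copies of $(\mathbf 0,1)$, and repeat the validation observation $N$ times. ■

Thus a quadratic count of cells is valid for $p\le2$ with no assumption on the paths. At $p=3$ it already fails, even when all paths are short.

## 4. Computational Complexity

Rosset's algorithm follows every candidate optimum, including those that never win. A natural improvement would be an *output-sensitive* algorithm, whose running time is polynomial in the input length and in the number of maximal pieces of the cross validated path.

Under the short path property, each single rational quantile can be handled in polynomial time. We solve (1) at a value of $\lambda$ not yet covered, find the interval of its cell by linear programming, and repeat $O(n)$ times. We then compare the validation loss at the knots and at the zeros of the validation residuals. Nevertheless, no such improvement is possible for the whole family.

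**Theorem 8** *Let $p$, $n$ and $N$ be part of the input. It is coNP-hard to decide whether Problem (2) has a constant cross validated path, even for rational samples with the short path property. Unless P = NP, there is no output-sensitive algorithm for these samples.*

**Proof** We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978). An instance is a list of triples of 0/1 variables, and the question is whether all triples can have sum one.

Take three disjoint copies of the instance. Number their variables $2,\dots,p$, and let $C$ be the total number of triples. Apply Lemma 3 with $m=2$, $\delta=0$ and $\xi=1/(20C)$. Use the labels $(-1,0)$ in layers $j\ge2$. In layer 1 use $\gamma_{1i}=i-100C$ for $i\le5$, and $\gamma_{16}=0$. Write $z_j=-g_j$ for $j\ge2$, and $z_1=-g_1/(100C)$.

Since $L_\tau(\rho)+L_\tau(-\rho)=|\rho|$, two validation observations can produce the absolute value of any affine function of $\beta$. With $N=2C+2$ we can therefore make the validation loss equal, at every quantile, to
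$$V=\tfrac12|1-z_1|+\sum_{\text{triples }\{j,k,l\}}|z_j+z_k+z_l-z_1| .$$
The construction takes polynomial time, and Theorem 4 gives the short path property.

For $\lambda\ge10$, Lemma 3(d) gives $V=\frac12|1-z_1|+C|z_1|\ge\frac12$. Equality holds only for the model $\beta^\circ$ with $g=0$, which is available at every $\tau$ by taking $\lambda=\Lambda$. For $\lambda\le10$, Lemma 3(c) gives $|z_1-1|\le0.06/C$.

Suppose the instance is unsatisfiable, and let $\lambda\le10$. By Lemma 2, one of the three copies has no signal within $\xi$ of a node. Every $z_j$ of that copy is within $\xi$ of 0 or 1. After rounding, one of its triples has a sum different from one. Hence
$$V\ge1-3\xi-0.06/C>\tfrac12 .$$
The unique cross validated path is the constant $\beta^\circ$.

Suppose the instance is satisfiable. The proof of Theorem 4 gives a point $(\tau,\lambda)$, with $\lambda<2$, at which every $z_j$ with $j\ge2$ is within $\xi$ of a satisfying assignment. At this point
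$$V\le0.03/C+C(3\xi+0.06/C)<\tfrac12 ,$$
so $\beta^\circ$ is not optimal at this $\tau$.

At $\tau=0.9$, on the other hand, (4) gives $A_2>m$ and $B_2>0$ for all $\lambda$. By invariance, all $z_j$ with $j\ge2$ are then within $\xi$ of zero. So $V>\frac12$ for $\lambda\le10$, and $\beta^\circ$ is the unique optimum at $\tau=0.9$. No cross validated path is constant.

Finally, an output-sensitive algorithm would decide satisfiability. We run it for the polynomial time allowed for a one-piece output, and answer "unsatisfiable" exactly when it has returned the constant $\beta^\circ$. ■

In this reduction the validation loss does not depend on $\tau$. So it is also NP-hard, under the short path property, to choose the single best pair $(\tau,\lambda)$ for absolute validation error. This is the kind of joint tuning that Rosset (2009, Section 5.1) discusses for support vector regression.

## 5. Extensions

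KQR is usually fitted with an unpenalized intercept, and often with a Gaussian kernel. The problem is then

$$\min_{\beta_0,\,h}\ \sum_iL_\tau\big(y_i-\beta_0-h(\mathbf x_i)\big)+\frac\lambda2\|h\|^2_{\mathcal H_K}.\tag{11}$$

We write the Gaussian kernel as $K_\sigma(\mathbf x,\mathbf x')=\sigma^2\exp(-\|\mathbf x-\mathbf x'\|^2/(2\sigma^2))$. The factor $\sigma^2$ only rescales $\lambda$.

**Proposition 9** *Add $10n$ copies of $(\mathbf 0,0)$ to the $n$ training observations of Theorem 5. The conclusions of Theorems 4 and 5 hold for Problem (11) in each of the following settings, with lines and model selection restricted to the stated ranges.*

*(a) The kernel is linear, $\tau\in[0.1,0.9]$, and $\lambda>0$.*

*(b) The kernel is $K_\sigma$, and $(\tau,\lambda)$ lies in $\mathcal W=[0.1,0.9]\times[\lambda_0,\lambda_1]$. Here $0<\lambda_0\le\frac18$ and $\Lambda\le\lambda_1<\infty$ are arbitrary, and $\sigma$ is sufficiently large given the sample and $\mathcal W$.*

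**Proof** Define the positive semidefinite kernel
$$K^\circ(\mathbf x,\mathbf x')=K(\mathbf x,\mathbf x')-K(\mathbf x,\mathbf 0)-K(\mathbf 0,\mathbf x')+K(\mathbf 0,\mathbf 0).$$
Solve KQR on the original sample with kernel $K^\circ$ and no intercept. The fit is $f=\lambda^{-1}\sum_i\theta_iK^\circ(\cdot,\mathbf x_i)$ with $\theta_i=\tau-a_i$, and it satisfies $f(\mathbf 0)=0$.

Give each added observation the coefficient $-\sum_i\theta_i/(10n)$. Its absolute value is at most $0.09$, so it lies strictly between $\tau-1$ and $\tau$. All coefficients now sum to zero. Hence $f$ satisfies the KKT conditions of (11), with
$$h=\lambda^{-1}\sum_i\theta_i\big(K(\cdot,\mathbf x_i)-K(\cdot,\mathbf 0)\big),\qquad\beta_0=-h(\mathbf 0).$$
The function $h$ is unique by strict convexity. Complementary slackness puts the added observations on the elbow in every solution, so the intercept is unique too, and these observations create no knots. For the linear kernel $K^\circ=K$, which proves (a).

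For (b), a Taylor expansion gives $K_\sigma^\circ(\mathbf x,\mathbf x')\to\mathbf x^T\mathbf x'$ as $\sigma\to\infty$. Take any sequence with $\sigma\to\infty$ and $(\tau,\lambda)\in\mathcal W$. Along a subsequence the parameters and multipliers converge, and the limit satisfies (3). It follows that $f(\mathbf x)\to\hat\beta^T\mathbf x$ uniformly on $\mathcal W$, for each fixed $\mathbf x$.

The implications in Lemma 3(b) have closed hypotheses and strict conclusions. By the same subsequence argument, they hold throughout $\mathcal W$ for large $\sigma$, and the two extra observations keep their signs. Cells are convex for any kernel, so the proof of Theorem 4 applies unchanged.

In the proof of Theorem 5, read $V$ from $f(\tilde{\mathbf x})$ and $g_1$ from $f(\mathbf e_1)$. Both converge uniformly. All the comparisons there have positive margins, and the points supplied by C3 lie in $\mathcal W$. So the same changes of side occur for large $\sigma$. ■

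## 6. Conclusions and Future Work

For the linear kernel without intercept, we have determined the worst-case length of the cross validated path in each fixed dimension $p\ge3$, up to a factor $O(\log^*n)$ when $N\le n$. Assuming that every straight-line path has linear length does not change these bounds. In growing dimension, it does not permit an output-sensitive algorithm either, unless P = NP. A proof of the quadratic behavior observed by Rosset (2009) must therefore use more about the data than the lengths of its paths.

Our samples are worst-case constructions with widely separated scales, and they do not contradict those observations. Our results also concern exact solutions. The competing models in Theorem 5 have regularization parameters that differ by more than a factor of two, but their coefficient vectors are close. Approximate selection on a grid of quantiles is not ruled out.

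Two gaps remain. With an intercept, the arrangement has $O(n^{p+1})$ faces, while our lower bound is $\Omega(n^p)$. For the Gaussian kernel, we control the paths only on a prescribed compact range of $\lambda$, and we do not know whether they can be kept short as $\lambda\to0$.
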